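# A Two-Thirds Law and Its Range of Validity for Sigmoid Autoencoders with Norm-Bounded Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the error of an autoencoder usually summarize the decoder by its Lipschitz constant. We determine how much more follows from layerwise norm constraints. Fix a data distribution on $[0,1]^d$ with finite differential entropy, a latent dimension $l<d$, and a decoder depth $L\ge2$. Let the first $L-1$ matrices of a sigmoid decoder have Frobenius norm at most $M\ge 2$, and the last at most $V\ge1$. The widths, the biases and the encoder are unrestricted. Put $P=M^{L-1}$. For fixed $\gamma>0$ and $P^{1/3+\gamma}\le V\le e^{M^2}$, we prove that the least generalization mean squared error has exact order $R^{-2l/(d-l)}$, where $R=(P\log V)^{2/3}$. The Lipschitz argument gives only the lower bound with $R=PV$. For all other $V$, we determine the error up to logarithmic factors. When $V=M$, we obtain its exact order at every fixed depth.

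## 1 Introduction

An autoencoder passes a sample $X\in[0,1]^d$ through a latent cube $[0,1]^l$ with $l<d$. To reconstruct a distribution with a density, its decoder must fold the latent cube until the image comes close to most of the data. Limits on the weights restrict this folding, and so impose an error that no amount of training can remove.

Venkatasubramanian et al. (2025) bounded this error for sigmoid autoencoders using the differential entropy of the data and the Lipschitz constant $K$ of the decoder. They controlled $K$ by constraining the Frobenius norm of each layer. For large $K$, their bound is positive exactly when $l<d/2$, and it then has order $K^{-2l/(d-2l)}$. A standard covering argument improves this to $K^{-2l/(d-l)}$ for all $l<d$. That argument underlies the theory of Lipschitz widths (Petrova & Wojtaszczyk, 2023), and for curves the rate is known to be sharp (Mosconi & Tilli, 2005). We know of no stronger published width-independent bound for this problem.

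Space-filling networks have been studied in terms of width and depth by Bailey & Telgarsky (2018) and Yang et al. (2022). Closer to our setting, Nakhleh & Nowak (2026) show that norm constraints on deep ReLU networks limit their second-order variation along lines. For ReLU networks, rescaling moves norm freely between layers, so only the product of the norms matters.

In this study, we show that sigmoid decoders behave differently. Let $P=M^{L-1}$ be the product of the norm budgets of the hidden layers, and let $V$ be the budget of the output layer. For fixed $d,l,L$ and data of finite entropy, the optimal error is $R^{-2l/(d-l)}$, with $R$ as follows.

| Output budget | Order of $R$ | Upper and lower bounds agree up to |
|---|---|---|
| $1\le V\le P^{1/3}$ | $\sqrt{PV}$ | constants |
| $P^{1/3+\gamma}\le V\le e^{M^2}$ | $(P\log V)^{2/3}$ | constants |
| $V\ge e^{M^2}$ | $(P/M)^{2/3}\log V$ | a power of $\log\log V$ |

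The middle row is our main result, and the other two rows delimit its range.

**Motivation.** The experiments of Venkatasubramanian et al. use two-layer decoders with $V=M$. This family lies in the middle row, with $R\asymp(M\log M)^{2/3}$, whereas its Lipschitz estimate has order $M^2$. Up to a logarithm, the norm needed to reach a small target error is therefore the cube of what the Lipschitz argument requires. The result also shows where a norm budget should be spent. Once $V$ exceeds $P^{1/3}$, further increases help only through $\log V$.

## 2 Background

**Autoencoders.** Let $\phi(z)=1/(1+e^{-z})$, applied coordinatewise. A decoder with $L\ge2$ layers is a map $g:[0,1]^l\to[0,1]^d$ of the form

$$z^{1}=\Theta_1y+b_1,\qquad z^{t+1}=\Theta_{t+1}\phi(z^t)+b_{t+1},\qquad g(y)=\phi(z^L).$$

For $M\ge2$ and $V\ge1$, let $\mathcal G(M,V)$ consist of the decoders with $\|\Theta_t\|_F\le M$ for $t<L$ and $\|\Theta_L\|_F\le V$. The widths are finite but arbitrary, and the biases are arbitrary. For $X\sim\mathcal D$, the optimal generalization mean squared error (MSE) is

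$$\mathcal E(M,V)=\inf_{g\in\mathcal G(M,V)}\ \inf_f\ \mathbb E\,\|X-g(f(X))\|^2,$$

where $f$ ranges over sigmoid encoders. Our lower bounds hold for all measurable encoders.

We write $H=L-1$, $P=M^H$ and $k=d-l$. The differential entropy of $\mathcal D$ is $h_{\mathcal D}\le0$. Unless stated otherwise, $c,C>0$ depend only on $d,l,L$ and may change from line to line.

**Two Classical Inequalities.** For bounded measurable $F$, nonnegativity of relative entropy gives

$$h_{\mathcal D}\le \mathbb E F(X)+\log\int_{[0,1]^d}e^{-F(x)}\,dx. \tag{1}$$

We also use a count of sign patterns.

**Theorem 2.1** (Warren, 1968; in this form, Goldberg & Jerrum, 1995). *A list of $s\ge l$ real polynomials of degree at most $q$ in $l$ variables, where $q\ge1$, realizes at most $(8eqs/l)^l$ sign vectors in $\{-,0,+\}^s$.*

**Form of Bound.** For $\lambda\ge1$, define

$$R(\lambda)=\min\Big\{\sqrt{PV},\ (P\lambda)^{2/3}+(P/M)^{2/3}\lambda\Big\},\qquad R=R\big(\log(eMV)\big). \tag{2}$$

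This quantity will take the place of the Lipschitz constant.

## 3 Lower Bound From Rational Approximation

We divide the latent cube into cells on which few neurons switch sharply. On each cell, the output pre-activations are close to rational functions of low degree, and Theorem 2.1 limits how much space they can fill.

Polynomial sign counting is an established route to lower bounds for sigmoid networks (Maiorov & Meir, 2000). Covering numbers of rational images are studied by Zhang & Kileel (2023). The work here is to control both the number of cells and the degree without reference to the widths.

Fix $g\in\mathcal G(M,V)$, and regard its pre-activations as functions on $\mathbb R^l$. We first attach to each one a convex control function, in the sense of Veselý & Zajíček (2009).

**Lemma 3.1.** *Every pre-activation $z_j$ admits a number $\kappa_j\geq0$ and a smooth function $u_j$ such that*

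$$\|\nabla z_j\|\le\kappa_j,\qquad \|\nabla u_j\|\le\kappa_j,\qquad -\nabla^2u_j\preceq\nabla^2z_j\preceq\nabla^2u_j. \tag{3}$$

*The sum of $\kappa_j^2$ is at most $CM^{2t}$ over layer $t\le H$, and at most $C(PV)^2$ over layer $L$.*

*Proof.* See Appendix A.1. □

The cells come from the map $y\mapsto y+\nabla U(y)$ of Minty (1962), for a suitable convex $U$. Dudley (1974) used a similar device to approximate convex bodies.

**Lemma 3.2.** *For every $w\ge1$, the latent cube is covered by at most $Cw^l$ compact cells. Each cell $S$ contains points $y_0,\dots,y_l$ with the following properties.*

1. *For every $y\in S$, the vector $y-y_0$ is a combination of the $y_i-y_0$ with coefficients in $[-1,1]$.*
2. *Put $\bar z_j=z_j(y_0)$, $r_j=\max_i|z_j(y_i)-\bar z_j|$ and $\nu_j=r_j/(1+|\bar z_j|+r_j)$. For every $t\le H$,*

$$\sum_{j\text{ in layer }t}(1+r_j^2)\,\nu_j^3\le C\,\frac{M^{2t}}{w^3}. \tag{4}$$

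*Proof.* See Appendix A.2. □

The third power of $w$ in (4) produces the exponent $2/3$.

**Lemma 3.3.** *There is a constant $C_*\ge1$ with the following property. Let $w\ge C_*(P/M)^{2/3}$ and $0<\varepsilon\le1$. On each cell, the coordinates of $z^L$ are within $\varepsilon$ of rational functions whose common denominator is positive on the cell. The numerators and the denominator have degree at most*

$$C\left(\frac{P^2}{w^3}+\log\frac{eMV}{\varepsilon}\right).$$

*Proof.* See Appendix A.3. □

### 3.1 Lower Bound on the Generalization MSE

Balancing the number of cells against the degree bounds the size of the image.

**Proposition 3.4.** *For $0<\varepsilon\le1$, the image of $g$ is covered by at most*

$$C\,\varepsilon^{-l}\,R\big(\log(eMV/\varepsilon)\big)^l$$

*balls of radius $\varepsilon$.*

*Proof.* See Appendix A.4. □

**Theorem 3.5.** *Suppose $h_{\mathcal D}>-\infty$, and put $\lambda=\log(eMV)-h_{\mathcal D}$. For every $g\in\mathcal G(M,V)$ and every measurable $f:[0,1]^d\to[0,1]^l$,*

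$$\mathbb E\,\|X-g(f(X))\|^2\ \ge\ c\,\exp\Big(\frac{2h_{\mathcal D}}{d-l}\Big)\,R(\lambda)^{-2l/(d-l)}.$$

*Proof.* See Appendix A.5. □

## 4 Tightness of the Lower Bound

Call a decoder *$\varepsilon$-dense* if its image comes within $\varepsilon$ of every point of $[0,1]^d$. Our basic construction makes about $N$ folds per latent coordinate, using $O(N)$ neurons of slope only $O(N/\lambda)$. Cancellation between overlapping neurons supplies the missing factor $\lambda$, at an exponential cost in the output weights.

**Lemma 4.1.** *For all $N>0$ and $\lambda\ge1$, there is a $CN^{-l/k}$-dense two-layer decoder with*

$$\|\Theta_1\|_F\le CN^{3/2}/\lambda,\qquad \|\Theta_2\|_F\le\sqrt N\,e^{C_1\lambda},$$

*where $C_1$ depends only on $d,l$.*

*Proof.* See Appendix B.1. □

Additional layers can serve as linear amplifiers.

**Lemma 4.2.** *Let $p\ge0$ be an integer, and let $g_0$ be a decoder whose first matrix has Frobenius norm at most $M(M/(4\sqrt l))^p$. Then $g_0$ is a uniform limit of decoders with $p$ more layers. Their first $p+1$ matrices have norm at most $M$, and their remaining matrices are the remaining matrices of $g_0$.*

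*Proof.* See Appendix B.2. □

**Proposition 4.3.** *The class $\mathcal G(M,V)$ contains a $CN^{-l/k}$-dense decoder for each of the following values of $N$:*

*(a) $N=\min\{\sqrt{PV},\ (P\log(2+VP^{-1/3}))^{2/3}\}$;*

*(b) $N=(P/M)^{2/3}\log V/(\log\log V)^{5/3}$, provided $V\ge e^{M^2}$.*

*In both cases, $\mathcal E(M,V)\le CN^{-2l/k}$ for every distribution on $[0,1]^d$.*

*Proof.* See Appendix B.3. □

We can now state the main theorem.

**Theorem 4.4.** *Fix $1\le l<d$, $L\ge2$, $\gamma>0$, and a distribution on $[0,1]^d$ with $h_{\mathcal D}>-\infty$. The following hold for $M\ge2$ and $V\ge1$, with constants depending only on $d,l,L,\gamma,h_{\mathcal D}$.*

1. *If $P^{1/3+\gamma}\le V\le e^{M^2}$, then*
$$\mathcal E(M,V)\asymp\big[(P\log V)^{2/3}\big]^{-2l/(d-l)}.$$
2. *If $V\le P^{1/3}$, then $\mathcal E(M,V)\asymp(PV)^{-l/(d-l)}$.*
3. *In all cases, with $R$ as in (2),*
$$cR^{-2l/(d-l)}\le\mathcal E(M,V)\le C\big[R/\log^{5/3}(2+R)\big]^{-2l/(d-l)}.$$

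*Proof.* See Appendix B.4. □

**Equal Budgets.** The constraint of Venkatasubramanian et al. is $V=M$, that is, $V=P^{1/(L-1)}$. Part 1 applies when $L\le3$, and part 2 applies when $L\ge4$.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, $\mathcal E(M,M)\asymp R_L^{-2l/(d-l)}$, where*

$$R_2=(M\log M)^{2/3},\qquad R_3=(M^2\log M)^{2/3},\qquad R_L=M^{L/2}\quad(L\ge4).$$

## 5 Manifold Generalizations

Proposition 3.4 does not involve the data, so it also applies when $h_{\mathcal D}=-\infty$. The hypothesis below holds, for example, for bounded densities on compact smooth $m$-dimensional submanifolds.

**Corollary 5.1.** *Suppose that $m>l$ and that every ball of radius $\varepsilon$ has probability at most $A\varepsilon^m$. Then $\mathcal E(M,V)\ge cR^{-2l/(m-l)}$, where $c$ may also depend on $A,m$.*

*Proof.* See Appendix C. □

## 6 Limitations

Our constants depend on the dimensions and the depth, and we have not computed them. The results give rates, and do not replace an explicit numerical bound at a given small $M$.

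A logarithmic gap remains in two places: when $V/P^{1/3}$ tends to infinity more slowly than every power of $M$, and when $V>e^{M^2}$. The constructions may use very wide layers and an encoder with large weights. We make no claim that training finds them, or that Corollary 5.1 is sharp.

## 7 Conclusion

For fixed dimensions and depth and data of finite entropy, we determined the optimal error of norm-bounded sigmoid decoders up to logarithmic factors, and up to constants in two regimes. In the regime containing two- and three-layer decoders with equal budgets, the governing quantity is $(P\log V)^{2/3}$. The optimal error therefore depends on how the norm is divided among the layers, which the norm product does not record.

# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5, respectively.

## A Lower Bound From Rational Approximation

### A.1 Convex Control Functions

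*Proof of Lemma 3.1.* Say that $z$ has *cost at most $\kappa$* if (3) holds for some $u$. For $s\ge1$, put $\psi_s(z)=\sqrt{s^2+z^2}$. Then $|\psi_s'|\le1$ and $\psi_s''(z)\ge s^2/(s+|z|)^3$. The chain rule and (3) give

$$\|\nabla(u+\psi_s(z))\|\le2\kappa,\qquad \nabla^2(u+\psi_s(z))\succeq\psi_s''(z)\,\nabla z\nabla z^\top. \tag{5}$$

We have $\nabla^2\phi(z)=\phi'(z)\nabla^2z+\phi''(z)\nabla z\nabla z^\top$, with $|\phi'|\le1$ and $|\phi''|\le C\psi_1''$. Hence $\phi(z)$ has cost at most $C\kappa$, with control function $u+C(u+\psi_1(z))$.

Control functions can be added and scaled, so $\sum_j\theta_j\phi(z_j)+b$ has cost at most $C\sum_j|\theta_j|\kappa_j$. By Cauchy–Schwarz, layer $t+1$ multiplies the Euclidean norm of the vector of costs by at most $C\|\Theta_{t+1}\|_F$. In the first layer, take $u_j=0$ and let $\kappa_j$ be the norm of row $j$. □

### A.2 The Cells

Let $U$ be smooth and convex with $\|\nabla U\|\le C$. The map $y\mapsto y+\nabla U(y)$ sends the latent cube into a bounded set. Cover this set by $Cw^l$ closed cubes of diameter at most $1/w$, and take their nonempty preimages as cells. For $y,y'$ in one cell, expanding the squared distance between their images gives

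$$\|y-y'\|\le1/w,\qquad 0\le\langle\nabla U(y)-\nabla U(y'),\,y-y'\rangle\le1/w^2. \tag{6}$$

*Proof of Lemma 3.2.* For each hidden neuron, put $\rho_j=\kappa_j/w$ and $s_j=\max(1,\rho_j)$. Apply the construction above to

$$U=\sum_{t=1}^H M^{-2t}\sum_{j\text{ in layer }t}\kappa_j\big(u_j+\psi_{s_j}(z_j)\big).$$

By (5) and Lemma 3.1, every summand is convex and $\|\nabla U\|\le C$.

Fix a cell $S$ and any $y_0\in S$. Choose vectors $y_i-y_0\in S-y_0$ that form a basis of the span of $S-y_0$ of maximal volume. Cramer's rule gives property 1. If the span has dimension less than $l$, repeat $y_0$ to complete the list.

On the segment from $y_0$ to $y_i$, we have $|z_j-\bar z_j|\le\rho_j\le s_j$. In particular $r_j\le\rho_j$, and on the segment

$$\psi_{s_j}''(z_j)\ge \frac{s_j^2}{8(s_j+|\bar z_j|)^3}.$$

Integrate (5) along the segment and use Cauchy–Schwarz and (6). Summing over $i$ and dividing by $w$ yields

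$$\sum_{j\text{ in layer }t}E_j\le C\frac{M^{2t}}{w^3},\qquad E_j=\frac{\rho_js_j^2r_j^2}{(s_j+|\bar z_j|)^3}.$$

It remains to check that $E_j\ge\max(1,r_j^2)\nu_j^3$. If $\rho_j\le1$, then $r_j\le1$ and $E_j\ge r_j^3/(1+|\bar z_j|)^3\ge\nu_j^3$. If $\rho_j>1$, then $\rho_j\ge\max(1,r_j)$, so

$$E_j=r_j^2\Big(\frac{\rho_j}{\rho_j+|\bar z_j|}\Big)^3\ge\frac{r_j^2\max(1,r_j)^3}{(1+|\bar z_j|+r_j)^3}\ge\max(1,r_j^2)\,\nu_j^3.\qquad\square$$

### A.3 Rational Approximation on a Cell

*Proof of Lemma 3.3.* Fix a cell $S$. Put $\delta_t=M^tw^{-3/2}$, so that the right side of (4) is $C\delta_t^2$. The hypothesis gives $\delta_t\le C_*^{-3/2}$ for $t<H$.

**Step 1: A norm for polynomial approximation.** For $F:S\to\mathbb R$, define

$$\|F\|_S=\inf\Big\{\sum_{q\ge0}2^q\sup_S|p_q|\ :\ F=\sum_{q\ge0}p_q\text{ on }S,\ \deg p_q\le q\Big\}.$$

This norm dominates the supremum norm. It is submultiplicative, as one sees by multiplying expansions. It is countably subadditive, because the restrictions to $S$ of polynomials of degree at most $q$ form a closed space. If $\|F\|_S\le B$ with $B>0$, truncation gives a polynomial of degree at most $q$ within $2^{-q}B$ of $F$.

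Let $\beta(F)$ be the infimum of $\|F-a\|_S$ over affine $a$. Put $\beta_j=\beta(z_j)$ and $\mu_j=\|z_j-\bar z_j\|_S$. If $z_j=a+F$ with $a$ affine, property 1 of Lemma 3.2 gives $\sup_S|a-a(y_0)|\le l(r_j+2\|F\|_S)$. Therefore

$$\mu_j\le C(r_j+\beta_j). \tag{7}$$

**Step 2: Tame neurons.** For real $x$, the sigmoid is holomorphic and bounded by $3$ on the disc $|z-x|\le(1+|x|)/2$. Indeed, on this disc $|\operatorname{Im}z|<\pi/2$ if $|x|\le2$, and $|\operatorname{Re}z|>1/2$ otherwise.

Call neuron $j$ *tame* if $\mu_j\le(1+|\bar z_j|)/4$. For a tame neuron, the Taylor series at $\bar z_j$ and Cauchy's estimates give

$$\|\phi(z_j)-\phi(\bar z_j)\|_S\le12\mu_j,\qquad \beta(\phi(z_j))\le\beta_j+24\Big(\frac{\mu_j}{1+|\bar z_j|}\Big)^2. \tag{8}$$

**Step 3: The inner layers.** We claim that, if $C_*$ is large enough,

$$\sum_{j\text{ in layer }t}\beta_j^2\le C\delta_t^2\qquad(1\le t\le H). \tag{9}$$

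The sum vanishes for $t=1$. Suppose (9) holds for some $t<H$. Since $\delta_t$ is small, (4) and (9) make every $\nu_j$ and $\beta_j$ in that layer small. By (7),

$$\frac{\mu_j}{1+|\bar z_j|}\le C(\nu_j+\beta_j)\le\frac14.$$

Thus the whole layer is tame, and (8) gives $\beta(\phi(z_j))\le C(\beta_j+\nu_j^2)$. As $\nu_j^4\le\nu_j^3$, the squares of these numbers sum to at most $C\delta_t^2$. Since $\beta$ is a seminorm that vanishes on constants, Cauchy–Schwarz bounds the sum in (9) for the next layer by $CM^2\delta_t^2=C\delta_{t+1}^2$.

**Step 4: The last hidden layer.** Let $W$ be the set of neurons in layer $H$ that are not tame, and let $j\in W$. If $\beta_j\ge r_j$, then $\mu_j\le C\beta_j$ by (7). Otherwise $(1+|\bar z_j|)/4<\mu_j\le Cr_j$, so $\nu_j\ge c$ and $\mu_j^2\le Cr_j^2\nu_j^3$. By (4) and (9), $\sum_W\mu_j^2\le C\delta_H^2$. Since $\mu_j>(1+|\bar z_j|)/4$ on $W$, it follows that

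$$\sum_{j\in W}(1+|\bar z_j|+\mu_j)\le C\delta_H^2. \tag{10}$$

Clear the denominators of these neurons by setting

$$Q=\prod_{j\in W}(1+e^{-z_j})\ge1.$$

Each factor has norm at most $2e^{|\bar z_j|+\mu_j}$. By (10), $Q$ and each $Q\phi(z_j)$ with $j\in W$ have norm at most $e^{C\delta_H^2}$. For an output coordinate $i$, put

$$F_i=Q\cdot\big(z_i^L-z_i^L(y_0)\big)=\sum_{j\text{ in layer }H}(\Theta_L)_{ij}\,Q\cdot\big(\phi(z_j)-\phi(\bar z_j)\big).$$

By (7), (9) and $r_j\le\kappa_j$, we have $\sum_j\mu_j^2\le CP^2$ over layer $H$. Use (8) for the tame terms and $|W|\le C\delta_H^2$ for the others. Cauchy–Schwarz then gives

$$\|Q\|_S,\ \|F_i\|_S\le B:=CPVe^{C\delta_H^2}.$$

Truncate at degree $q$ to obtain polynomials $\tilde Q$ and $\tilde F_i$. If $2^{-q}B\le1/2$, then on $S$ we have $\tilde Q\ge1/2$ and

$$|\tilde F_i/\tilde Q-F_i/Q|\le4\cdot2^{-q}B^2.$$

Both requirements are met with some $q\le C(\delta_H^2+\log(eMV/\varepsilon))$, and $\delta_H^2=P^2/w^3$. The approximants are $z_i^L(y_0)+\tilde F_i/\tilde Q$. □

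### A.4 Covering the Image

*Proof of Proposition 3.4.* We treat the two entries of the minimum in (2) separately. It suffices to find covers by sets of diameter $C\varepsilon$.

Put $\lambda=\log(eMV/\varepsilon)$ and

$$w=C_*\max\{(P^2/\lambda)^{1/3},\ (P/M)^{2/3}\}.$$

On each cell, Lemma 3.3 gives approximants $p_i/\tilde Q$ of degree at most $C\lambda$. Let $n=\lceil1/\varepsilon\rceil+1$, and consider the polynomials

$$p_i-\phi^{-1}(m/n)\,\tilde Q,\qquad 1\le i\le d,\quad1\le m<n.$$

Points of the cell with the same sign vector have images under $g$ within $C\varepsilon$ of each other. By Theorem 2.1, there are at most $C(\lambda/\varepsilon)^l$ sign vectors. Summing over cells gives $C(w\lambda/\varepsilon)^l$ sets, which is the second entry.

For the first entry, apply (6) to $U=(PV)^{-1}\sum_j(u_j+\psi_1(z_j))$, where the sum is over the $d$ output neurons. Since $(\phi')^2\le C\psi_1''$, integrating (5) along a segment gives, for $y,y'$ in one cell,

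$$\|g(y)-g(y')\|^2\le CPV\,\langle\nabla U(y)-\nabla U(y'),\,y-y'\rangle\le CPV/w^2.$$

Take $w=\sqrt{PV}/\varepsilon$. □

### A.5 From Covering to Error

*Proof of Theorem 3.5.* Let $\Delta(x)$ be the distance from $x$ to the image of $g$. The reconstruction error at $x$ is at least $\Delta(x)$. For a small $c_0\in(0,1)$, put

$$\varepsilon=c_0\big(e^{h_{\mathcal D}}R(\lambda)^{-l}\big)^{1/k}.$$

Since $1\le R(\lambda)\le\sqrt{PV}$, we have $\log(eMV/\varepsilon)\le C\lambda\log(e/c_0)$. Also $R(a\lambda)\le aR(\lambda)$ for $a\ge1$. Proposition 3.4 therefore gives

$$\operatorname{Vol}\{x\in[0,1]^d:\Delta(x)\le s\}\le C\log^l(e/c_0)\,R(\lambda)^l\,s^k\qquad(s\ge\varepsilon),$$

the case $s>1$ being trivial. Summing over the sets $m\varepsilon\le\Delta<(m+1)\varepsilon$, we obtain

$$\int_{[0,1]^d} e^{-\Delta^2/\varepsilon^2}\le C\log^l(e/c_0)\,c_0^k\,e^{h_{\mathcal D}}\sum_{m\ge0}(m+1)^ke^{-m^2}\le e^{h_{\mathcal D}-1}$$

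once $c_0$ is small enough. Inequality (1) with $F=\Delta^2/\varepsilon^2$ gives $\mathbb E\Delta(X)^2\ge\varepsilon^2$. □

## B Tightness of the Lower Bound

### B.1 The Two-Layer Construction

*Proof of Lemma 4.1.* Put $n=\lfloor N^{1/k}\rfloor$. We may assume that $n$ exceeds a large constant, since otherwise zero weights suffice. The output pre-activation will be a sum of $l$ curves, one for each latent coordinate.

**Step 1: What the curves must do.** Let $T=\lceil l\log n\rceil$. Every point of $[0,1]^d$ is within $Cn^{-l}$ of $\phi(\zeta)$ for some $\zeta\in[-T,T]^d$.

Call each $\alpha\in\mathbb Z^d\cap[-T,T]^d$ a *patch*, and write $|\alpha|$ for its maximum norm. For each patch, list the standard basis as $e_1,\dots,e_l,e_1',\dots,e_k'$ so that $|\langle\alpha,e_1'\rangle|=|\alpha|$. Set

$$n_1=\lceil ne^{-|\alpha|/(2l)}\rceil,\qquad n_2=\dots=n_k=n,\qquad p_j=n_1\cdots n_j,\qquad p_0=1.$$

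These quantities depend on the patch. They satisfy $n_j\ge\sqrt n/2$ and

$$\sum_\alpha(1+|\alpha|^2)\,p_k\le Cn^k. \tag{11}$$

For $1\le i\le l$ and $m\in\mathbb Z$, put

$$v_{\alpha,i}(m)=\mathbf 1_{\{i=1\}}\,\alpha+\sum_{j=1}^k(16/n_j)^{i-1}\cos(2\pi m/p_j)\,e_j'.$$

Call a curve $\Gamma_i$ *adequate* if, for every patch, every $0\le m<p_k$ and every $s\in[-1,1]$, it passes within $Cn^{-l}$ of a point

$$v_{\alpha,i}(m)+se_i+\sum_{j=1}^k(16/n_j)^{i-1}\frac{\theta_j}{n_j}\,e_j',\qquad|\theta_j|\le8. \tag{12}$$

In particular, it is enough to trace each segment $v_{\alpha,i}(m)+[-1,1]e_i$ to within $Cn^{-l}$. By (11), there are at most $Cn^k$ such segments.

We claim that adequate curves make $\phi(\sum_i\Gamma_i(t_i))$ a $Cn^{-l}$-dense map. Write $m=\sum_jm_jp_{j-1}$ with $0\le m_j<n_j$. The fractional part of $m/p_j$ lies in $[m_j/n_j,(m_j+1)/n_j)$. Hence the $k$ cosines can match any $k$ prescribed numbers in $[-1,1]$, with respective errors at most $2\pi/n_j$.

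Given $\zeta$, choose a patch with $\zeta-\alpha\in[-1,1]^d$. Choose points of the form (12) for $i=1,\dots,l$ in turn. At step $i$, take $s=\langle\zeta-\alpha,e_i\rangle$, and choose $m$ to match the current residuals in the directions $e_j'$. Since $2\pi+8<16$, induction shows that the $j$th residual after step $i$ is at most $(16/n_j)^i$.

The final residual is at most $Cn^{-l}$ for $j\ge2$. For $j=1$ it is at most $\min(1,Cn^{-l}e^{|\alpha|/2})$, and $\phi'\le Ce^{-|\alpha|}$ on the relevant range of that coordinate. This proves the claim.

It now suffices to construct adequate curves on an interval $[0,N']$ with $N'\le CN$, of the form

$$\Gamma_i(t)=a_0+\sum_{m=1}^{O(N)}a_m\,\phi\big((t-\tau_m)/\lambda\big),\qquad\sum_{m\ge1}\|a_m\|^2\le Ne^{C\lambda}. \tag{13}$$

Substituting $t=N'y_i$ then gives both norm bounds.

**Step 2: The case $\lambda\le\log n$.** Let

$$\chi(t)=\phi\big((t+\tfrac12)/\lambda\big)-\phi\big((t-\tfrac12)/\lambda\big).$$

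This kernel is even and positive, with $\sum_m\chi(t-m)=1$ and $\chi(t)\le C\lambda^{-1}e^{-|t|/\lambda}$. It is the convolution of a logistic density with a uniform density, so its Fourier transform is $2\pi\lambda\sin(\xi/2)/\sinh(\pi\lambda\xi)$. Poisson summation gives

$$\varrho:=\sum_m(-1)^m\chi(m)=4\pi\lambda\sum_{r\ge0}\frac{(-1)^r}{\sinh((2r+1)\pi^2\lambda)}\ge e^{-\pi^2\lambda}.$$

Put $G=\lceil\log^3n\rceil$. Give each patch its own block of consecutive integers, with local index $-G\le m<p_k+G$. The blocks have total length at most $CN$. At local index $m$, place the vector

$$v_{\alpha,i}(m)+(-1)^m\varrho^{-1}e_i.$$

Let $\Gamma_i$ be the sum of these vectors, each multiplied by the translate of $\chi$ centered at its integer. By (11) and the bound on $\varrho$, this curve has the form (13).

To check adequacy, fix a patch and work in its local coordinate, with $t\in[m,m+1]$ and $0\le m<p_k$. Replace the vectors outside its block by the continuation of the same formula to all integers. This changes $\Gamma_i(t)$ by at most $C(T+\varrho^{-1})e^{-G/\lambda}\le Cn^{-l}$. After the replacement, the terms behave as follows.

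- The constant term is reproduced exactly.
- The alternating term equals $(-1)^me_i$ at $t=m$ and its negative at $t=m+1$. It therefore takes every value $se_i$ with $|s|\le1$ in between.
- A cosine of frequency $\omega=2\pi/p_j$ is multiplied at integers by $\sum_r\chi(r)\cos(\omega r)=1-O(\lambda^2\omega^2)$.

Between $m$ and $t$, the smoothed cosine changes by

$$\sum_r\big(\cos\omega(r+1)-\cos\omega r\big)\Big[\phi\Big(\frac{t-r-1/2}{\lambda}\Big)-\phi\Big(\frac{m-r-1/2}{\lambda}\Big)\Big].$$

Each bracket lies in $[0,\chi(m-r)]$, so the change is at most $\omega$ in absolute value. The total error in the cosine is at most $\omega+C\lambda^2\omega^2\le8/n_j$. This proves (12).

**Step 3: The case $\lambda>\log n$.** We use products of the kind employed by Newman (1964). For a finite set $\mathcal T\subset\mathbb R$ of nodes with prescribed vectors $v_\tau$, define

$$B_\tau(t)=\prod_{\tau'\ne\tau}\tanh\frac{t-\tau'}{2\lambda},\qquad I(t)=\sum_{\tau\in\mathcal T}v_\tau\frac{B_\tau(t)}{B_\tau(\tau)}. \tag{14}$$

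Then $I(\tau)=v_\tau$. Each factor and its first two derivatives are bounded by $1$, so $|B_\tau''|\le|\mathcal T|^2$.

As a rational function of $e^{t/\lambda}$, the product $B_\tau$ has simple poles and is bounded at infinity. Partial fractions give

$$B_\tau(t)=\text{const}+2\sum_{\tau'\ne\tau}\Big(\prod_{\tau''\ne\tau,\tau'}\coth\frac{\tau'-\tau''}{2\lambda}\Big)\,\phi\Big(\frac{t-\tau'}{\lambda}\Big).$$

Thus $I$ is a constant plus a combination of $|\mathcal T|$ sigmoids of slope $1/\lambda$. Each coefficient has norm at most

$$2|\mathcal T|\,\max_\tau\|v_\tau\|\ \big/\ \min_\tau|B_\tau(\tau)|^2. \tag{15}$$

Enumerate the segments of Step 1 for latent coordinate $i$. Assign the endpoints of segment number $m$ to the nodes $m$ and $m+\eta$, where $0<\eta\le1/2$. Since

$$\sum_{r\ge1}\log\coth\frac{r}{4\lambda}\le4\lambda\int_0^\infty\log\coth x\,dx\le C\lambda,$$

we have $|B_\tau(\tau)|\ge\eta e^{-C\lambda}$. As $N,T\le e^{C\lambda}$, it follows that $\|I''\|\le e^{C\lambda}/\eta$.

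On $[m,m+\eta]$, the curve therefore differs from the linear parametrization of its segment by at most $\eta e^{C\lambda}$. Taking $\eta=e^{-C'\lambda}$ with $C'$ large makes $\Gamma_i=I$ adequate. The bound (15) then gives (13). □

### B.2 Adding Layers

*Proof of Lemma 4.2.* Assume $p\ge1$. Let $E:\mathbb R^l\to\mathbb R^{lJ}$ repeat each coordinate $J$ times and divide by $\sqrt J$. This is an isometry, and $\|E\|_F=\|EE^\top\|_F=\sqrt l$. As $J\to\infty$,

$$E^\top\big(\phi(Ex)-\tfrac12\mathbf 1\big)\to x/4$$

uniformly on bounded sets.

Take $\Theta_1=(M/\sqrt l)E$ with zero bias. For $2\le t\le p$, take $\Theta_t=(M/\sqrt l)EE^\top$, with biases that cancel the constant $\frac12\mathbf 1$. Then

$$E^\top\big(\phi(z^p)-\tfrac12\mathbf 1\big)\to\big(M/(4\sqrt l)\big)^py$$

uniformly on the latent cube. If $W$ is the first matrix of $g_0$, take $\Theta_{p+1}=(4\sqrt l/M)^pWE^\top$ and adjust its bias in the same way. This matrix has norm at most $M$. □

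### B.3 Meeting the Budgets

*Proof of Proposition 4.3.*

**Part (a).** By Lemma 4.2, it suffices to find a two-layer decoder with norms at most $cP$ and $V$. Put $x=VP^{-1/3}$, and let $c_0$ be a small constant.

Suppose $x\ge e^{C_1+1}$. Apply Lemma 4.1 with $\lambda=(\log x)/(C_1+1)$ and with $N_0=c_0(P\lambda)^{2/3}$ in place of $N$. The first norm is at most $Cc_0^{3/2}P$. The second is at most $P^{1/3}\lambda^{1/3}e^{C_1\lambda}\le V$.

Suppose instead that $x<e^{C_1+1}$. Apply the lemma with $\lambda=1$ and $N_0=c_0\sqrt{PV}$. Replace each hidden neuron by $r=\lceil N_0e^{2C_1}/V^2\rceil$ copies, and divide its outgoing weights equally among them. The second norm becomes at most $V$. The square of the first is at most

$$CN_0^3r\le C(N_0^3+N_0^4/V^2)\le Cc_0^3P^2.$$

In both cases $N_0\ge cN$, as required.

**Part (b).** Put $Z=\log V\ge M^2$. We may assume that $Z$ is large, since otherwise $N$ is bounded. For small constants $c_1,c_2\le1$, to be chosen last, set

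$$q=\lfloor c_1Z/\log Z\rfloor,\qquad w=\max\Big\{1,\Big\lfloor c_2\Big(\frac{P}{M\log Z}\Big)^{2/3}\Big\rfloor\Big\}.$$

Then $wq\ge cN$. Choose $n\asymp(wq)^{1/k}$ so that Step 1 of Appendix B.1 has at most $wq$ segments per latent coordinate. Divide them into $w$ groups of $q$, repeating segments if necessary. Note that $n,w,q\le Z^C$.

For group $a$, form an interpolant $I_a$ as in (14), using the following $4q$ nodes.

- Place $q$ pairs $\tau,\tau+\eta$ in $[1/4,3/4]$, with the points $\tau$ spaced by $1/(2q)$ and $\eta\le1/(4q)$. Assign the segment endpoints to them.
- Place nodes at $mZ^{-A}/q$ and $1-mZ^{-A}/q$ for $1\le m\le q$, where $A\ge1$. Assign the value zero to them.

Take $\lambda$ to be a fixed power of $Z$, large enough that $\sqrt{4qwl}/\lambda\le(4\sqrt l)^{-H}$.

At the middle nodes, $|B_\tau(\tau)|\ge\eta Z^{-Cq}$, with $C$ independent of $A$ and $\eta$. The second-derivative argument of Appendix B.1 shows that each segment is traced to within $\eta Z^{Cq}$. Choose $\eta=Z^{-C'q}$ to make this at most $n^{-l}$.

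On $[0,Z^{-A}]\cup[1-Z^{-A},1]$, every middle node has $|B_\tau|\le Z^{-Aq}$. A large constant $A$ therefore ensures $\|I_a\|\le n^{-l}/w$ on this set. With $A$ fixed, all nodes satisfy $|B_\tau(\tau)|\ge Z^{-Cq}$. By (15), the output weights of all groups together have norm at most $Z^{Cq}$. This is at most $V$ when $c_1$ is small.

If $w=1$, use $\Gamma_i(y_i)=I_1(y_i)$ and apply Lemma 4.2 with $p=H-1$. If $w\ge2$, then $H\ge2$, and we use

$$\Gamma_i(y_i)=\sum_{a=1}^wI_a\Big(\phi\big(2A\log Z\cdot(wy_i-a+\tfrac12)\big)\Big).$$

As $y_i$ crosses $[(a-1)/w,a/w]$, the argument of $I_a$ covers $[1/4,3/4]$. All other arguments stay within $Z^{-A}$ of $0$ or $1$. Hence $\Gamma_i$ is adequate.

The resulting decoder has three layers. Its first matrix has norm at most $Cw^{3/2}\log Z\le Cc_2^{3/2}P/M$, and its second has norm at most $1$. For small $c_2$, Lemma 4.2 applies with $p=H-2$.

**The encoder.** Let $g$ be $\varepsilon$-dense. There is a Borel map $f_0$, taking finitely many values in $(0,1)^l$, such that $\|x-g(f_0(x))\|\le2\varepsilon$ for all $x$. By Lusin's theorem, $\phi^{-1}\circ f_0$ is a limit in $\mathcal D$-probability of continuous maps. Continuous maps on the cube are uniform limits of one-hidden-layer sigmoid networks with linear output (Cybenko, 1989). Composing these networks with $\phi$ and using bounded convergence gives $\mathcal E(M,V)\le4\varepsilon^2$. □

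### B.4 Comparing the Bounds

*Proof of Theorem 4.4.* Since $h_{\mathcal D}$ is fixed, Theorem 3.5 gives $\mathcal E\ge cR^{-2l/k}$. Put $\lambda=\log(eMV)$. The ratio of $(P/M)^{2/3}\lambda$ to $(P\lambda)^{2/3}$ is $(\lambda/M^2)^{1/3}$. It remains to compare $R$ with the values $N$ of Proposition 4.3.

In part 1, $\lambda\asymp\log V\asymp\log(2+VP^{-1/3})$ and $\lambda\le CM^2$. Moreover, $\sqrt{PV}=P^{2/3}(VP^{-1/3})^{1/2}\ge c(P\log V)^{2/3}$. Thus $R$ and the value in (a) both have order $(P\log V)^{2/3}$.

In part 2, $\sqrt{PV}\le P^{2/3}$, so both have order $\sqrt{PV}$.

For part 3, first let $V\le e^{M^2}$. Then $\lambda\le CM^2$ and $\lambda\le C\log(2+VP^{-1/3})\log M$. The value in (a) is therefore at least $cR/\log^{2/3}M$, and $R\ge\sqrt M$. If $V>e^{M^2}$, then $R\asymp(P/M)^{2/3}\log V$, and the value in (b) is at least $cR/\log^{5/3}(2+R)$. □

## C Manifold Generalizations

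*Proof of Corollary 5.1.* Take $\varepsilon=c_0R^{-l/(m-l)}$. As in Appendix A.5, the image of $g$ is covered by at most $C\log^l(e/c_0)(R/\varepsilon)^l$ balls of radius $\varepsilon$, where $C$ may depend on $m$. Doubling their radii covers the set $\{\Delta\le\varepsilon\}$. Hence

$$\mathbb P[\Delta(X)\le\varepsilon]\le CA\log^l(e/c_0)\,c_0^{\,m-l}\le\tfrac12$$

for small $c_0$. The MSE is therefore at least $\varepsilon^2/2$. □
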